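\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb,mathtools,times}
\usepackage{algorithm,algpseudocode}

\newcommand{\COH}{\mathsf{COH}}
\newcommand{\NDU}{\mathsf{NDU}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\CoNP}{\mathsf{CoNP}}
\newcommand{\Clique}{\mathsf{Clique}}

\begin{document}

\title{Cliques, Popularity and Social Cohesion:\\ A Short Hardness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A network is socially cohesive if no set of its members can all become more
popular by leaving together, where popularity is the fraction of one's group to
which one is tied. Liu and Wei proved that deciding social cohesion is
$\CoNP$-complete, and that it stays hard on networks of diameter two that have
a node adjacent to all others. We give a short proof of this theorem, including
the restriction. The proof pads an instance of the clique problem and counts the
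non-neighbours of one maximal clique. It needs neither Tur\'an's theorem nor a
case analysis of blocking sets. Starting instead from the independent set
problem on cubic graphs, the same count shows that hardness persists when, in
addition, every node is adjacent to all but at most three other nodes.
\end{abstract}

\section{Introduction}
A group may fall apart when some of its members would be better regarded in a
smaller circle. Liu and Wei \cite{LiuWei} model this by a \emph{popularity game}
on a social network, and call the network \emph{socially cohesive} when no
breakaway benefits everyone who takes part. Their main complexity result is that
deciding social cohesion is $\CoNP$-complete, even on the class $\NDU_2$ of
non-diametrically uniform networks of diameter two.

Their proof is a reduction from the clique problem, and most of its effort goes
into showing that a graph with no large clique yields a cohesive network. It
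first characterises cohesion in $\NDU_2$ through four counts of actual and
absent ties. It then derives a degree bound from Tur\'an's theorem \cite{Turan}.
Finally it obtains a sufficient condition for cohesion, by separate estimates
for sets that do and do not contain a maximum clique.

All three steps can be dropped. The intuition is as follows. A clique of size
$k$ pays its members $1-1/k$, and a clique of size $k+1$ pays them $1-1/(k+1)$.
We pad the input so that every player who could possibly gain by leaving starts
between these two values. A clique of size $k+1$ then wants to leave.
Conversely, in any set that wants to leave, each member misses less than a $1/k$
fraction of the set, so \emph{every} maximal clique of that set has more than
$k$ members.

The paper makes two contributions. (1) We prove the theorem of Liu and Wei in
full (Theorem~\ref{thm:main}). The only outside fact used is the $\NP$-hardness
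of the clique problem. (2) As a by-product, we show that hardness holds for
$\NDU_2$ networks on $N$ nodes with minimum degree at least $N-4$
(Corollary~\ref{cor:dense}).

\smallskip
\noindent{\bf Related works.}
The closest work is \cite[Section~5 of the arXiv version]{LiuWei}. Padding a
graph with isolated nodes and then with universal nodes is their idea, and so is
the observation that universal nodes never join a blocking set. What is new here
is the amount of padding, which puts all other players in one popularity
interval, and the direct analysis that this allows. Popularity games are the
simple symmetric \emph{fractional hedonic games} of Aziz et al.\ \cite{Aziz}.
Those authors sketch a proof that it is $\CoNP$-complete to verify core
stability of a partition given as part of the input. They too make a clique just
good enough to block. Their sketch passes through an auxiliary game with
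subsidised players and a further reduction, and it does not treat the grand
coalition. Lastly, our count over a maximal clique is the classical greedy
argument for the minimum-degree form of Tur\'an's theorem, a statement usually
attributed to Zarankiewicz \cite{Zarankiewicz}. We give the argument in full.

\paragraph*{\bf Paper organisation.}
Section~\ref{sec:games} recalls the model. Section~\ref{sec:complexity} contains
the whole proof of the theorem. Section~\ref{sec:dense} treats almost complete
networks, and Section~\ref{sec:conclusion} concludes.

\section{Popularity Games and Social Cohesion}\label{sec:games}

\paragraph*{\bf Popularity.}
A \emph{network} is a finite simple undirected graph $H=(V,E)$. For
$u\in S\subseteq V$, let $\deg_S(u)$ be the number of neighbours of $u$ in $S$.
The \emph{popularity} of $u$ in $S$ is $p_S(u)\coloneqq\deg_S(u)/|S|$.

\begin{definition}[Liu and Wei \cite{LiuWei}]
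A non-empty set $S\subseteq V$ \emph{blocks} (the grand coalition $V$) if
$p_S(u)>p_V(u)$ for all $u\in S$. The network is \emph{socially cohesive} if no
set blocks.
\end{definition}

\paragraph*{\bf Non-neighbours.}
Call $v$ a \emph{non-neighbour} of $u$ if $uv\notin E$. In particular,
\emph{every node is a non-neighbour of itself}. A node is \emph{universal} if it
has no other non-neighbour. For $u\in S$ put
\[
q_S(u)\coloneqq 1-p_S(u)
=\frac{\text{number of non-neighbours of $u$ in $S$}}{|S|}.
\]
Thus a non-empty set $S$ blocks exactly when $q_S(u)<q_V(u)$ for all $u\in S$.

\section{The Complexity of Deciding Social Cohesion}\label{sec:complexity}
The decision problem $\COH$ is the following.
\begin{description}
\item[INPUT] A network $H$.
\item[OUTPUT] Is $H$ socially cohesive?
\end{description}
The \emph{eccentricity} of a node is its greatest distance to any node. As in
\cite{LiuWei}, $\NDU_2$ is the class of connected networks of diameter at most
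$2$ whose nodes do not all have the same eccentricity. A network with both a
universal and a non-universal node lies in $\NDU_2$, since universal nodes then
have eccentricity $1$ and all others have eccentricity $2$.

\begin{lemma}\label{lem:interval}
Let $H=(V,E)$ be a network, $V_2$ its set of non-universal nodes, and $k\geq1$
an integer. Suppose that
\begin{equation}\label{eq:interval}
\frac1{k+1}<q_V(u)\leq\frac1k\qquad\text{for all }u\in V_2.
\end{equation}
Then some set blocks if and only if $V_2$ contains a clique of size $k+1$.
\end{lemma}

\begin{proof}
A clique $C\subseteq V_2$ of size $k+1$ blocks, because
$q_C(u)=1/(k+1)<q_V(u)$ for all $u\in C$.

Conversely, suppose $S$ blocks. A universal node $u\in S$ would have
$q_S(u)=1/|S|\geq 1/|V|=q_V(u)$, so $S\subseteq V_2$. By \eqref{eq:interval},
each $u\in S$ therefore has fewer than $|S|/k$ non-neighbours in $S$. Let $C$ be
an inclusion-maximal clique in $S$. Every $v\in S$ is a non-neighbour of some
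member of $C$: of itself if $v\in C$, and by maximality otherwise. Hence
$|S|<|C|\cdot|S|/k$, that is, $|C|>k$.
\qed\end{proof}

\begin{theorem}[Liu and Wei \cite{LiuWei}]\label{thm:main}
$\COH$ is $\CoNP$-complete, and it is $\CoNP$-hard even when the input is
restricted to $\NDU_2$.
\end{theorem}

\begin{proof}
A blocking set can be checked in polynomial time, so $\COH\in\CoNP$. For
hardness we use the $\NP$-complete problem $\Clique$ \cite{Karp}: given a graph
$G$ on $n$ nodes and an integer $k$, does $G$ have a clique of size $k+1$? We
may assume $2\leq k<n$, as the other instances are trivial.
Alg.~\ref{alg:pad} builds a network $H=(V,E)$ in polynomial time.

\begin{algorithm}[ht]
\caption{Padding an $n$-node graph $G$, for $2\leq k<n$}\label{alg:pad}
\begin{algorithmic}[1]
\State Add $kn$ isolated nodes to $G$. Let $V_2$ be the resulting set of
$(k+1)n$ nodes.
\State Add universal nodes until there are $k(k+1)n$ nodes in all. Output this
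network $H$.
\end{algorithmic}
\end{algorithm}

The non-neighbours of a node $u\in V_2$ all lie in $V_2$. They include the $kn$
nodes added in Step~1 and at least one node of $G$ (if $u$ is in $G$, take $u$
itself). Thus $u$ is not universal, and
\[
\frac1{k+1}=\frac{kn}{k(k+1)n}<q_V(u)\leq\frac{(k+1)n}{k(k+1)n}=\frac1k .
\]
Step~2 adds at least one node because $k\geq2$, so $H\in\NDU_2$. By
Lemma~\ref{lem:interval}, $H$ fails to be cohesive exactly when $V_2$ contains a
clique of size $k+1$. The nodes of Step~1 have no neighbours in $V_2$, so this
happens exactly when $G$ contains such a clique.
\qed\end{proof}

\noindent{\bf Example 1.}
Take $k=2$ and let $G$ be a $5$-cycle. The two steps add $10$ and $15$ nodes,
so $|V|=30$. We have $q_V(u)=13/30$ on the cycle and $q_V(u)=15/30$ on the nodes
of Step~1. Both values lie in $(1/3,1/2]$ and $G$ has no triangle, so $H$ is
cohesive. Now add a chord to the cycle. This creates a triangle $C$ whose
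members have $q_C(u)=1/3<12/30\leq q_V(u)$, and cohesion is lost.

\section{Social Cohesion in Almost Complete Networks}\label{sec:dense}
This section is not needed for Theorem~\ref{thm:main}. Step~1 of
Alg.~\ref{alg:pad} serves only to make the numbers of non-neighbours nearly
equal, so for a regular input it can be skipped. We use the following known
result \cite[problem GT20]{GareyJohnson}: given a $3$-regular graph $F$ and an
integer $k$, it is $\NP$-complete to decide whether $F$ has an independent set
of size $k+1$.

\begin{corollary}\label{cor:dense}
$\COH$ is $\CoNP$-complete on the $\NDU_2$ networks in which every node is
adjacent to all but at most three other nodes.
\end{corollary}

\begin{proof}
Let $F$ be $3$-regular with $n$ nodes. If $k\geq n$, the answer is no. If
$k<n/4$, the answer is yes, since a maximal independent set of $F$ has at least
$n/4$ nodes. So assume $n/4\leq k<n$. Form $H=(V,E)$ from the complement of $F$
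by adding universal nodes until $|V|=4k+1$. At least one node is added. Each
node $u$ of $F$ has exactly four non-neighbours in $H$, counting itself. Hence
$H$ lies in the stated class, and $q_V(u)=4/(4k+1)$ satisfies
\eqref{eq:interval}. By Lemma~\ref{lem:interval}, $H$ fails to be cohesive
exactly when the complement of $F$ has a clique of size $k+1$, that is, when $F$
has an independent set of size $k+1$.
\qed\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}
The hardness of social cohesion follows from one observation: when all
non-universal players have popularity in $[1-1/k,\,1-1/(k+1))$, some set blocks
exactly when $k+1$ of these players form a clique. Both reductions above produce
networks with large cliques. They therefore say nothing about networks of
bounded clique number, such as bipartite networks, which would be a natural next
case to study.

\end{document}
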